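# Must the classifier be generative? Performance extrapolation for arbitrary multi-class classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Achanta and Benjamini showed that the expected accuracy of a generative classifier on $k$ random classes is the $(k-1)$st moment of a fixed distribution. What remains of this formula when the classes are trained jointly? We show that it holds for every classifier, up to a universal constant times the *reversal probability*. This is the probability that adding new classes moves the prediction between the true label and another old label. The error does not accumulate with the number of classes, vanishes for generative classifiers, and is of optimal order. For bounded features with smoothed class distributions, we deduce that regularized multinomial logistic regression and linear discriminant analysis obey the formula up to $O(\sqrt{\log k/k})$. We also give a distribution-free bound for a randomized nearest-neighbor vote.

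## 1 Introduction

A recognition system is often developed on a small sample of labels and then used on a much larger one. Kay et al. [1], for instance, identified photographs from brain scans and asked how many more photographs their decoder could handle. Write $p_k$ for the expected accuracy on $k$ randomly sampled classes. Performance extrapolation requires a link between the values of $p_k$ at small and large $k$.

Zheng, Achanta and Benjamini [2, Theorem 3.1] supplied such a link for *generative* classifiers, which score each class using only its own training data. In the absence of ties, there is a random variable $U\in[0,1]$ with
$$p_k=\mathbf E[U^{k-1}]\quad\text{for all }k. \tag{1}$$
The formula was later recast in terms of a discriminability function [3] and a reversed ROC curve [4]. Both papers keep the generative assumption, under the name *marginal*, and [4] lists its removal as future work. Recent results on extrapolating moments of binomial mixtures [5, 6] start from a formula of the same type.

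The assumption excludes multinomial logistic regression, linear discriminant analysis (LDA) and nearest-neighbor voting. Experiments in [2] suggest that extrapolation still works for logistic regression, and the explanation proposed there is closeness to the Bayes rule. We know of no earlier theorem covering these classifiers. Some condition is needed, because (1) forces $p_k$ to be nonincreasing, while an arbitrary classifier can have any accuracy curve.

Our condition is a quantitative form of property $\alpha$ from choice theory [7]: new alternatives should not change the choice among old ones. It leads to an approximate equation $f(a+b)\approx f(a)f(b)$. Stability of such equations for a single function is classical [8, 9], and we borrow the doubling idea of Hyers [8]. AND testing [10] is a Boolean relative. Here $f$ is random and the equation holds only in mean, so different realizations can fail at different scales. The main task is to keep these failures from adding up.

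*Our contribution.*

Theorem 3.1 extends (1) to all classifiers, with an error linear in the reversal probability and a single $U$ for all $k$. Theorem 3.2 is a converse showing that this order is optimal. Theorem 3.3 shows that the linear bound cannot be obtained by matching the predictions to those of a generative classifier. Section 4 derives an extrapolation formula. Section 5 bounds the reversal probability for three non-generative classifiers, without assuming that they are close to the Bayes rule.

## 2 Setting

We use the sampling model of [2]. Class $i$ has a feature distribution $F_i$, drawn from a meta-distribution $\mathbb F$, and training data with empirical distribution $\hat F_i$. The pairs $(F_i,\hat F_i)$ are i.i.d. and labels are equiprobable. To allow randomization, let $\xi_0,\xi_1,\dots$ be independent uniform seeds, and put $X_i=(\hat F_i,\xi_i)$ for $i\ge1$. The query $Y$ is drawn from $F_1$, independently of everything else given $F_1$.

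### 2.1 Classifiers and reversals

A *classifier* is any measurable rule that receives a finite unordered set $\{X_i:i\in S\}$, the query and $\xi_0$, and selects one member of the set. Write $h(S)\in S$ for the selected label. An algorithm that needs ordered classes can order them by their seeds. With $[k]=\{1,\dots,k\}$ and $h_k=h([k])$, symmetry gives
$$p_k=\Pr[h_k=1].$$

For $2\le j<k$, define the *reversal probability*
$$R(j,k)=\Pr\big[h_k\le j,\text{ and exactly one of }h_j,h_k\text{ equals }1\big].$$
Losing to a newly added class is not a reversal, and neither is a switch between two wrong labels.

Fix a horizon $2\le K\le\infty$. With $\sup\emptyset=0$, put
$$\rho_j=\sup_{j\le i<k\le K}R(i,k),\qquad \bar\rho_k=\frac1{\ell}\sum_{j=2}^{\ell+1}\rho_j,\quad\text{where }\ell=\lceil k/8\rceil .$$
Both sequences are nonincreasing, and $\bar\rho_k\le\rho_2$.

A generative classifier maximizes a score $\mathcal Q(\hat F_i,Y)$, with ties broken by the seeds. A maximizer over $[k]$ that lies in $[j]$ also maximizes over $[j]$. Hence $\rho_2=0$ for every generative classifier.

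## 3 Performance extrapolation for arbitrary classifiers

**Theorem 3.1.** *For every classifier and every meta-distribution, there is a random variable $U\in[0,1]$ such that, for all integers $2\le k\le K$,*
$$\big|p_k-\mathbf E[U^{k-1}]\big|\le170\,\bar\rho_k .$$
*For a generative classifier without ties, the right side is zero and $U$ has the conditional accuracy distribution of [2].*

**Proof.** It suffices to treat finite $K$. The case $K=\infty$ follows by taking a weak subsequential limit of the laws of $U$. Put $N=K-1$, and use the convention $0^0=1$.

*Step 1: an approximate product rule.* For a finite set $S\subset\{2,3,\dots\}$, let $I(S)$ be the indicator that $h(\{1\}\cup S)=1$. Given $(X_1,Y,\xi_0)$, the variables $X_2,X_3,\dots$ are i.i.d. We can therefore define
$$f(n)=\mathbf E[I(S)\mid X_1,Y,\xi_0],\qquad |S|=n,$$
and then $p_{n+1}=\mathbf Ef(n)$.

Let $S,T$ be disjoint, of sizes $a,b\ge1$, and suppose that $I(S\cup T)\ne I(S)I(T)$. There are two cases. Either class 1 wins against the union and loses against one of the parts, or it wins against both parts and the overall winner lies in one of them. In both cases a reversal occurs between $\{1\}\cup S\cup T$ and one of $\{1\}\cup S$, $\{1\}\cup T$.

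The indicators $I(S)$ and $I(T)$ are conditionally independent. Setting $e(a,b)=|f(a+b)-f(a)f(b)|$ and $\epsilon(m)=2\rho_{m+1}$, we obtain
$$\mathbf E\,e(a,b)\le\epsilon(m)\qquad\text{whenever }a,b\ge m,\ a+b\le N. \tag{2}$$

*Step 2: approximation at one scale.* We claim that if $M\ge1$, $4M\le n<8M$ and $n\le N$, then
$$\mathbf E\big|f(n)-f(M)^{n/M}\big|\le15\,\epsilon(M). \tag{3}$$
Write $\epsilon=\epsilon(M)$, $t=f(M)$ and $u=t^{1/M}$. For $M\le a\le4M$, define the weighted error
$$d(a)=u^{4M-a}\,(f(a)-u^a).$$
For $M\le a\le3M$,
$$|d(a+M)-d(a)|=u^{3M-a}\,e(a,M)\le e(a,M). \tag{4}$$

Let $\beta=\max_{M\le a\le2M}\mathbf E\,d(a)_+$, and fix $a\in[M,2M]$. Multiplying the inequality $2u^a(f(a)-u^a)\le f(a)^2-u^{2a}$ by $u^{4M-2a}$ gives
$$2d(a)\le d(2a)+e(a,a).$$
At most two applications of (4) bring $2a$ back into $[M,2M]$. Hence $2\beta\le\beta+3\epsilon$, so $\beta\le3\epsilon$.

For the negative part, put $a'=3M-a\in[M,2M]$. If $d(a)<0$, then $u>0$ and $x=f(a)/u^a\in[0,1)$. Direct expansion gives
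$$-d(a)=x\,d(a')+t\,\big(t^3-f(a)f(a')\big).$$
Also $|t^3-f(a)f(a')|\le e(a,a')+e(2M,M)+e(M,M)$. Thus $\mathbf E\,d(a)_-\le6\epsilon$, and $\mathbf E|d(a)|\le9\epsilon$.

Finally, write $n=a+sM$ with $M\le a<2M$ and $3\le s\le6$. Since $t^s\le u^{4M-a}$,
$$|f(n)-u^n|\le\sum_{i=0}^{s-1}e(a+iM,M)+|d(a)|.$$
Taking expectations proves (3).

*Step 3: one distribution for all scales.* Let $L=\lfloor\log_2N\rfloor$. For $0\le j\le L$, put
$$f_j=f(2^j),\qquad u_j=f_j^{1/2^j},\qquad\delta_j=\epsilon(2^j).$$
Applying (2) to the pairs $(2^j,2^j)$ and $(2^j,2^i-2^j)$ gives
$$\mathbf E|f_{j+1}-f_j^2|\le\delta_j,\qquad \mathbf E(f_i-f_j)_+\le\delta_j\qquad(j<i\le L). \tag{5}$$

We use $u_j$ at the scale where $f_j$ passes through intermediate values. Let $\Phi(t)=\min\{1,(4t-1)_+\}$. This function is nondecreasing and 4-Lipschitz, vanishes on $[0,\frac14]$, and equals 1 on $[\frac12,1]$. Define nonnegative measures on $[0,1]$ by
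$$\begin{aligned}
\textstyle\int g\,d\mu_{-1}&=\mathbf E\big[(1-\Phi(f_0))\,g(u_0)\big],\\
\textstyle\int g\,d\mu_j&=\mathbf E\big[(\Phi(f_j)-\Phi(f_j^2))\,g(u_j)\big]\qquad(0\le j<L),\\
\textstyle\int g\,d\mu_L&=\mathbf E\big[\Phi(f_L)\,g(u_L)\big].
\end{aligned}$$
The measure $\mu_{-1}$ is supported on $\mathcal I_{-1}=[0,\frac12]$. For $0\le j<L$, the measure $\mu_j$ is supported on $\mathcal I_j=\{u:\frac14\le u^{2^j}\le2^{-1/2}\}$.

The errors in the masses of these measures could accumulate over $j$, so we correct the masses. Put
$$G_j=\mathbf E\,\Phi(f_j),\qquad H_j=\max_{j\le i\le L}G_i\quad(0\le j\le L),\qquad H_{-1}=1.$$
By (5), $0\le H_j-G_j\le4\delta_j$. For $-1\le j<L$, rescale $\mu_j$ to a measure $\nu_j$ of mass $H_j-H_{j+1}\ge0$. If $\mu_j=0$, place this mass at any point of $\mathcal I_j$. Set $\nu_L=\mu_L$, which has mass $H_L$. Then
$$\nu=\sum_{j=-1}^L\nu_j$$
is a probability measure. We take $U\sim\nu$.

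For $0\le j<L$, the mass of $\mu_j$ and the mass of $\nu_j$ are each within $4\delta_j$ of $G_j-G_{j+1}$. Therefore
$$|\nu_j-\mu_j|([0,1])\le8\delta_j\quad(0\le j<L),\qquad|\nu_{-1}-\mu_{-1}|([0,1])\le4\delta_0. \tag{6}$$

*Step 4: the moments of $\nu$.* Fix $n=k-1\in[1,N]$. Put $a_j=n/2^j$, and let $J$ be the least $j\ge0$ with $a_j<8$. Then $2^J\le n$, and $a_J\ge4$ unless $n\le3$. By (3), or directly by (2) when $n\le3$,
$$|p_k-\mathbf Eu_J^n|\le15\delta_J. \tag{7}$$

Define
$$\varphi_a(t)=(1-\Phi(t))\,t^a,\qquad\psi_a(t)=\Phi(t)\,(1-t^a),$$
and put $B_j=\mathbf E\varphi_{a_j}(f_j)$ and $T_j=\mathbf E\psi_{a_j}(f_j)$. The measures $\nu_J,\dots,\nu_L$ have total mass $H_J$. Hence
$$\begin{aligned}
\mathbf Eu_J^n&=G_J+B_J-T_J,\\
\int u^n\,d\nu&=H_J+\sum_{j<J}\int u^n\,d\nu_j-\sum_{j\ge J}\int(1-u^n)\,d\nu_j .
\end{aligned} \tag{8}$$
We show that the two sums telescope to $B_J$ and $T_J$, with summable errors.

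By definition, $\int u^nd\mu_{-1}=B_0$ and $\int(1-u^n)\,d\mu_L=T_L$. For $0\le j<L$,
$$\int u^n\,d\mu_j=\mathbf E\varphi_{a_{j+1}}(f_j^2)-B_j,\qquad\int(1-u^n)\,d\mu_j=T_j-\mathbf E\psi_{a_{j+1}}(f_j^2).$$

Let $\omega(a)=\min\{1,1.4a\}$, so that $1-4^{-a}\le\omega(a)$. The derivatives of $\varphi_a$ and $\psi_a$ each consist of two terms of opposite sign, which we bound separately.

- For $a\ge4$, the function $\varphi_a$ vanishes above $\frac12$. Below $\frac12$, its two terms have size at most $4\cdot2^{-a}$ and $2a2^{-a}$. So it is $2a2^{-a}$-Lipschitz.
- For $0<a\le4$, the function $\psi_a$ vanishes below $\frac14$. Above $\frac14$, we have $\Phi'(t)(1-t^a)\le4\omega(a)$. The term $a\Phi(t)t^{a-1}$ is at most $a$ when $a\ge1$. It is at most $2a$ when $a<1$, because $\Phi(t)\le2t$. So $\psi_a$ is $4\omega(a)$-Lipschitz.

On $\mathcal I_j$ with $j\ge0$, we have $u^n\le2^{-a_j/2}$ and $1-u^n\le\omega(a_j)$. Combining these facts with (5) and (6),
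$$\begin{aligned}
\Big|\int u^nd\nu_{-1}-B_0\Big|&\le4\cdot2^{-n}\delta_0,\\
\Big|\int u^nd\nu_j-(B_{j+1}-B_j)\Big|&\le(a_j+8)\,2^{-a_j/2}\,\delta_j&&(0\le j<J),\\
\Big|\int(1-u^n)\,d\nu_j-(T_j-T_{j+1})\Big|&\le\big(8\omega(a_j)+4\omega(a_{j+1})\big)\,\delta_J&&(J\le j<L).
\end{aligned}$$
Since $a_J<8$, the coefficients in the last line sum to at most $8(5.4)+4(4.4)<61$. Using (7), (8) and $|H_J-G_J|\le4\delta_J$, we get
$$\Big|p_k-\int u^nd\nu\Big|\le80\,\delta_J+\sum_{0\le j<J}(a_j+8)2^{-a_j/2}\delta_j+4\cdot2^{-n}\delta_0. \tag{9}$$

Put $\bar\epsilon=2\bar\rho_k=\ell^{-1}\sum_{m=1}^{\ell}\epsilon(m)$, where $\ell=\lceil k/8\rceil\le2^J$. Since $\epsilon(m)$ is nonincreasing, $\delta_j\le2^{J-j}\bar\epsilon$ for $j\le J$. The middle term of (9) is thus at most
$$\bar\epsilon\sum_{i\ge1}(2^{i+2}+8)\,2^{-2^{i+1}}\,2^i\le3\bar\epsilon .$$
The last term is at most $4n2^{-n}\bar\epsilon\le2\bar\epsilon$. The total is at most $85\bar\epsilon=170\bar\rho_k$.

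For a generative classifier, $f(n)=f(1)^n$. Then every $u_j$ equals $f(1)$, no mass is corrected, and the weights in Step 3 sum to one. So $\nu$ is the law of $f(1)$, which is the conditional accuracy of [2]. $\Box$

The proof also allows $\mathbb F$ itself to be random: include it in the conditioning in Step 1. The theorem therefore holds for infinite exchangeable sequences of classes.

### 3.1 Sharpness of the bound

Theorem 3.3 of [2] states that generative classifiers realize every moment sequence. The following extension shows that every curve near a moment sequence is realized with few reversals.

**Theorem 3.2.** *Let $m_k=\int u^{k-1}d\nu$ for a probability measure $\nu$ on $[0,1]$. Let $q_k\in[0,1]$ satisfy $|q_k-m_k|\le\eta_k$ for $k\ge2$, where $\eta_k$ is nonincreasing. Then some meta-distribution and classifier have $p_k=q_k$ and $\rho_k\le2\eta_k$ for all $k\ge2$.*

**Proof.** Let $F_i=\hat F_i$ be a point mass at $\theta_i\sim\text{Uniform}[0,1]$, so that $Y=\theta_1$. Give a class the score $\theta_i$ if $\theta_i\ne Y$, and the $Y$-quantile of $\nu$ otherwise. This generative classifier $g$ has accuracy $m_k$.

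Modify $g$ on sets of size $k$, using $\xi_0$. If $q_k>m_k$, then with probability $(q_k-m_k)/(1-m_k)$ return the class with $\theta_i=Y$. If $q_k<m_k$, then with probability $(m_k-q_k)/m_k$ return the best-scoring class with $\theta_i\ne Y$. Otherwise follow $g$.

The new classifier has accuracy $q_k$ and differs from $g$ with probability $|q_k-m_k|$. Since $g$ has no reversals, $R(j,k)\le\eta_j+\eta_k\le2\eta_j$. $\Box$

Thus the set of accuracy curves attainable with $\rho_2\le\rho$ lies between the uniform neighborhoods of the moment sequences with radii $\rho/2$ and $170\rho$.

The decay in $k$ is also sharp. Take $m_k=\frac12$ and $q_k=\frac12+(-1)^k\eta_k$, where $\eta_k=\eta k^{-\gamma}$, $0<\eta\le\frac12$ and $0\le\gamma<1$. Moment sequences are nonincreasing. So for each odd $k\ge3$, every moment sequence misses $q_k$ or $q_{k+1}$ by at least $\eta_{k+1}$. Theorem 3.1 gives the matching upper bound $O_\gamma(\eta_k)$.

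One might try to prove Theorem 3.1 by finding a generative classifier that makes almost the same predictions. That approach cannot give a bound better than $\sqrt{\rho_2}$. The example below adapts the block construction of tournaments with few cyclic triangles (see [11]).

**Theorem 3.3.** *For each $s\in(0,1]$, there are a meta-distribution and a classifier with $\rho_2\le s^2$, for $K=\infty$, such that $\Pr[h_2\ne g_2]\ge s/10$ for every generative classifier $g$.*

**Proof.** Let all the $F_i$ be one fixed distribution, so that $Y$ is independent of the training data. Class $i$ has one training point, consisting of a standard exponential variable $E_i$ and an independent uniform color in $\mathbb Z/3\mathbb Z$. Call $\lfloor E_i/s\rfloor$ its level, and call the classes of highest level the finalists. If there are exactly two finalists and their colors differ, choose between them by rock-paper-scissors. Otherwise choose the class with the largest $E_i$.

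If $h_k\le j$, the finalists of $[j]$ are the finalists of $[k]$ that lie in $[j]$. A reversal therefore requires at least three finalists in $[k]$. The top two spacings of $E_1,\dots,E_k$ are independent exponentials of rates 1 and 2. Hence $R(j,k)\le(1-e^{-s})^2\le s^2$.

Two classes have the same level and different colors with probability $\frac23\tanh(s/2)$. Fix that level and the query, and draw three independent classes at this level, one of each color. A generative classifier orders them, so it contradicts the cyclic rule on at least one of the three pairs. Therefore $\Pr[h_2\ne g_2]\ge\frac29\tanh(s/2)\ge s/10$. $\Box$

## 4 Estimation

Retraining and testing on $j$ of the observed classes gives an unbiased estimate of $p_j$ for any classifier. Theorem 3.1 bounds the bias incurred when these estimates are extrapolated linearly. Set $p_1=1$.

**Corollary 4.1.** *For integers $s\ge d\ge1$, there are coefficients $c_0,\dots,c_d$, depending only on $s$ and $d$, such that for every classifier and every $m\ge1$ with $sm+1\le K$,*
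$$\Big|p_{sm+1}-\sum_{i=0}^dc_i\,p_{im+1}\Big|\le2e^{-d^2/(2s)}+170\,(1+3^d)\,\bar\rho_{m+1}.$$

**Proof.** We use the approximation of monomials from [12, 13]. Let $W$ be a sum of $s$ independent random signs, and let $\mathsf T_i$ be the Chebyshev polynomials. Then $t^s=\mathbf E\,\mathsf T_{|W|}(t)$. Define
$$\sum_ic_it^i=\mathbf E\big[\mathsf T_{|W|}(t)\,\mathbf 1\{|W|\le d\}\big].$$
By Hoeffding's inequality, this polynomial is within $2e^{-d^2/(2s)}$ of $t^s$ on $[0,1]$. The Chebyshev recurrence gives $\sum_i|c_i|\le3^d$. Put $t=U^m$, take expectations, and apply Theorem 3.1 to each moment. $\Box$

Suppose that $K=\infty$ and $\rho_j\to0$. For any fixed ratio $s/d$, the bias can then be made arbitrarily small by taking first $d$ and then $m$ large.

## 5 Results for non-generative classifiers

In this section $K=\infty$, and each $\hat F_i$ is the empirical distribution of $r\ge1$ independent draws from $F_i$.

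### 5.1 Multinomial logistic regression and LDA

Let $x_i$ be the mean of $\hat F_i$, and fix $\lambda>0$. Both classifiers maximize a score $s_i(y)$. On $m$ classes, regularized LDA uses
$$s_i(y)=-\tfrac12(y-x_i)^T(\lambda I+\hat\Sigma_m)^{-1}(y-x_i),\qquad\hat\Sigma_m=\frac1m\sum_{i\le m}\operatorname{Cov}(\hat F_i).$$
Multinomial logistic regression uses $s_i(y)=\langle w_i,y\rangle+b_i$, where $(w,b)$ minimizes
$$\mathcal L_m(w,b)=\sum_{i\le m}\int\Big(\log\sum_{l\le m}e^{s_l(y)}-s_i(y)\Big)\,d\hat F_i(y)+\frac\lambda2\sum_{i\le m}\|w_i\|^2.$$

We make the following assumption, for some $A\ge1$ and $\sigma>0$.

**(S)** Almost every $F\sim\mathbb F$ is supported on the Euclidean unit ball $\mathbb B$. As a measure, it is at most $A$ times some mixture of the Gaussians $N(\theta,\sigma^2I)$.

The mixture may depend on $F$. For example, take any distribution, add $N(0,\sigma^2I)$ noise, and condition on landing in $\mathbb B$. Then (S) holds if that event has probability at least $1/A$.

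**Theorem 5.1.** *Under (S), for each of the two classifiers there is a random variable $U\in[0,1]$ such that*
$$\big|p_k-\mathbf E[U^{k-1}]\big|\le C_\lambda\,\frac A\sigma\sqrt{\frac{\log k}k}\qquad\text{for all }k\ge2.$$
*The constant $C_\lambda$ depends only on $\lambda$.*

The bound is uniform over meta-distributions, so the dimension and the separation of the classes may grow with $k$. At the natural scale $\sigma\asymp\dim^{-1/2}$, with $A$ and $\lambda$ fixed, it tends to zero once $k/\log k\gg\dim$.

**Proof.** Below, $C$ denotes constants depending only on $\lambda$. Fix $2\le j<k$. We will show that for $m\in\{j,k\}$ and $2\le i\le j$, the $m$-class fit satisfies
$$s_1(y)-s_i(y)=\big\langle H_{i,m}^{-1}(x_1-x_i),\,y-c_{i,m}\big\rangle,\qquad H_{i,m}\succeq\lambda I,\quad c_{i,m}\in\mathbb B. \tag{10}$$
Here $H_{i,m}$ and $c_{i,m}$ depend only on the training data. We will also show that
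$$\Delta=\max_{2\le i\le j}\big(\|H_{i,j}-H_{i,k}\|_{\rm op}+\|c_{i,j}-c_{i,k}\|\big)\quad\text{satisfies}\quad\mathbf E\Delta\le C/\sqrt j. \tag{11}$$

*Step 1: (10) and (11) suffice.* Put $v_{i,m}=H_{i,m}^{-1}(x_1-x_i)$. These vectors are almost surely nonzero, since the classes have densities. We have
$$v_{i,k}-v_{i,j}=H_{i,k}^{-1}(H_{i,j}-H_{i,k})\,v_{i,j}.$$
Consequently the two margins
$$M_m(y)=\min_{2\le i\le j}\frac{\langle v_{i,m},y-c_{i,m}\rangle}{\|v_{i,j}\|},\qquad m\in\{j,k\},$$
differ by at most $(1+2/\lambda)\Delta$ on $\mathbb B$. At a reversal, one of $M_j(Y),M_k(Y)$ is nonnegative and the other is nonpositive. Hence $|M_j(Y)|\le(1+2/\lambda)\Delta$.

Nazarov's inequality [14; 15, Theorem 1] concerns the maximum of at most $j$ jointly Gaussian variables, each of variance $\sigma^2$ and with arbitrary means. It states that this maximum falls in any interval of length $t$ with probability at most $t(\sqrt{2\log j}+2)/\sigma$. Condition on $F_1$ and the training data, and apply it to $-M_j$ under each Gaussian in (S). This gives
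$$R(j,k)\le C\frac A\sigma\sqrt{\log j}\;\mathbf E\Delta\le C\frac A\sigma\sqrt{\frac{\log j}j}.$$
Thus $\bar\rho_k\le C(A/\sigma)\sqrt{\log k/k}$, and Theorem 3.1 applies.

*Step 2: LDA.* Let $\zeta_1,\dots,\zeta_k$ be exchangeable elements of a Hilbert space, with norms at most $C$. The variance formula for sampling without replacement gives
$$\mathbf E\Big\|\frac1j\sum_{i\le j}\zeta_i-\frac1k\sum_{i\le k}\zeta_i\Big\|\le\frac C{\sqrt j}. \tag{12}$$
For LDA, (10) holds with $H_{i,m}=\lambda I+\hat\Sigma_m$ and $c_{i,m}=(x_1+x_i)/2$. Then (11) follows from (12) in the Frobenius norm.

*Step 3: the form of the logistic fit.* The objective $\mathcal L_m$ is invariant under a common shift of the intercepts. On a sublevel set, the penalty bounds $w$, and the loss then bounds the spread of $b$. So a minimizer exists. The second derivative in direction $(\dot w,\dot b)$ is
$$\lambda\sum_i\|\dot w_i\|^2+m\int\operatorname{Var}_{i\sim\pi_y}\big(\langle\dot w_i,y\rangle+\dot b_i\big)\,dP_m(y), \tag{13}$$
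where $P_m=\frac1m\sum_{i\le m}\hat F_i$ and $\pi_y$ is the softmax distribution. Hence the minimizer is unique up to the shift.

At the minimizer, define
$$Z_m(y)=\frac1m\sum_{i\le m}e^{\langle w_i,y\rangle+b_i},\qquad\Lambda_m(v)=\log\int\frac{e^{\langle v,y\rangle}}{Z_m(y)}\,dP_m(y).$$
The stationarity equations are
$$b_i=-\Lambda_m(w_i),\qquad\lambda w_i+\nabla\Lambda_m(w_i)=x_i. \tag{14}$$
A similar exponential tilting equation appears in Owen's analysis of imbalanced binary logistic regression [16].

The derivatives of $\Lambda_m$ are cumulants of a distribution on $\mathbb B$. Thus $\nabla\Lambda_m\in\mathbb B$, $0\preceq\nabla^2\Lambda_m\preceq I$, and $\nabla^2\Lambda_m$ is 8-Lipschitz in operator norm. By (14), $\|w_i\|\le B:=2/\lambda$, and any two intercepts differ by at most $2B$. Equation (14) also yields (10), with
$$c_{i,m}=\int_0^1\nabla\Lambda_m\big(w_i+t(w_1-w_i)\big)\,dt,\qquad H_{i,m}=\lambda I+\int_0^1\nabla^2\Lambda_m\big(w_i+t(w_1-w_i)\big)\,dt. \tag{15}$$

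*Step 4: sampling error.* Write $(w,b)$ for the $k$-class fit, normalized by $\sum_{i\le k}b_i=0$. Write $(w',b')$ for the $j$-class fit, normalized by $\sum_{i\le j}b_i'=\sum_{i\le j}b_i$. All intercepts are then at most $4B$ in absolute value, and all scores on $\mathbb B$ are at most $5B$ in absolute value.

Put $\tilde Z(y)=\frac1j\sum_{i\le j}e^{\langle w_i,y\rangle+b_i}$ and
$$D=\sup_{\mathbb B}|\tilde Z-Z_k|+\sum_{q=0}^2\ \sup_{\|v\|\le B}\Big\|\int y^{\otimes q}\frac{e^{\langle v,y\rangle}}{Z_k(y)}\,d(P_j-P_k)(y)\Big\|.$$
The feature map $\kappa(v)=(v^{\otimes n}/\sqrt{n!})_{n\ge0}$ satisfies $\langle\kappa(v),\kappa(y)\rangle=e^{\langle v,y\rangle}$. Apply (12) to
$$\zeta_i=e^{b_i}\kappa(w_i)\qquad\text{and to}\qquad\zeta_i=\int\frac{y^{\otimes q}\otimes\kappa(y)}{Z_k(y)}\,d\hat F_i(y).$$
These families have norms at most $C$. They are exchangeable because the normalized $k$-class fit is unique. By Cauchy–Schwarz, $\mathbf ED\le C/\sqrt j$.

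*Step 5: comparing the fits.* We use strong convexity, as in the stability analysis of [17]. Consider the gradient of $\mathcal L_j$ at $(w_i,b_i)_{i\le j}$. By stationarity of the $k$-class fit, its $i$th block is
$$\int\binom y1e^{\langle w_i,y\rangle+b_i}\Big(\frac{dP_j}{\tilde Z}-\frac{dP_k}{Z_k}\Big),$$
which has norm at most $CD$.

For $i\le j$, put $\dot w_i=w_i-w_i'$ and $\dot b_i=b_i-b_i'$. Let $V^2=\sum_{i\le j}(\|\dot w_i\|^2+\dot b_i^2)$. On the segment between the two parameter vectors, $\pi_y(i)\ge\gamma/j$, where $\gamma=\min\{e^{-10B},\lambda/2\}$. So the variance in (13) is at least $\gamma$ times the variance under the uniform distribution on $[j]$. Using $\sum_{i\le j}\dot b_i=0$ and $(a+b)^2\ge a^2/2-b^2$, we see that (13) with $m=j$ is at least
$$\lambda\sum_i\|\dot w_i\|^2+\gamma\Big(\frac12\sum_i\dot b_i^2-\sum_i\|\dot w_i\|^2\Big)\ge\frac\gamma2V^2 .$$
Integrating along the segment gives $\frac\gamma2V^2\le CD\sqrt j\,V$. Hence $V\le CD\sqrt j$, and
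$$\sup_{\mathbb B}|Z_j-Z_k|\le CV/\sqrt j+D\le CD .$$

It follows that the integrals $\int y^{\otimes q}e^{\langle v,y\rangle}Z_m^{-1}dP_m$ for $m=j$ and $m=k$ differ by at most $CD$, for $q\le2$ and $\|v\|\le B$. They have norm at most $C$, and for $q=0$ they are at least $1/C$. So the gradients and Hessians of $\Lambda_j$ and $\Lambda_k$ differ by at most $CD$ on $\{\|v\|\le B\}$.

The map $v\mapsto\lambda v+\nabla\Lambda_j(v)$ is $\lambda$-strongly monotone. By (14), for every $i\le j$,
$$\lambda\|w_i-w_i'\|\le\|\nabla\Lambda_j(w_i)-\nabla\Lambda_k(w_i)\|\le CD .$$
Substituting these bounds into (15) gives $\Delta\le CD$, which proves (11). $\Box$

### 5.2 Nearest-neighbor voting

The experiments in [2] include a rule in which a fixed fraction of the training points vote. We draw that fraction at random, which removes the need for any assumption on $\mathbb F$.

Fix $\alpha_0\in(0,\frac12]$, and use $\xi_0$ to draw $\alpha$ uniformly from $[\alpha_0,2\alpha_0]$. On $m$ classes, let $\Gamma_m$ be the empirical distribution function of the $mr$ distances from $Y$ to the training points. A point $z$ votes for its class if $\Gamma_m(\operatorname{dist}(z,Y))\le\alpha$. The score of class $i$ is its vote count plus $\xi_i\in(0,1)$.

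**Theorem 5.2.** *There is an absolute constant $C$ such that, for every meta-distribution on a separable metric space, some $U\in[0,1]$ satisfies*
$$\big|p_k-\mathbf E[U^{k-1}]\big|\le\frac{Cr}{\alpha_0\sqrt k}\qquad\text{for all }k\ge2.$$

**Proof.** Given $Y$, let $\Gamma$ be the distribution function of the distance to a training point of class 2. For each $t\le r$, the $t$th training points of classes $2,\dots,m$ are i.i.d.

For $n$ i.i.d. observations, the uniform error of the empirical distribution function exceeds $x$ with probability at most $2e^{-2nx^2}$ [18]. Its mean is therefore at most $\sqrt{\pi/(2n)}$. Averaging over $t$ and accounting for class 1 gives
$$\mathbf E\|\Gamma_m-\Gamma\|_\infty\le\frac1m+\sqrt{\frac\pi{2m}}\le\frac2{\sqrt m}\qquad(m\ge2).$$
For $2\le j<k$, the variable $\delta=\|\Gamma_j-\Gamma_k\|_\infty$ thus has mean at most $4/\sqrt j$.

For real $s$, let $\mathcal V(s)$ be the set of training points $z$ in the first $j$ classes with $\Gamma_j(\operatorname{dist}(z,Y))\le s$. Let $\chi(s)$ be the indicator that class 1 wins among $[j]$ when $\mathcal V(s)$ votes. The score of class 1 jumps at most $r$ times, and the best rival score is nondecreasing in $s$. So $\chi$ has at most $2r+1$ jumps.

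The voters of the $k$-class rule that belong to the first $j$ classes form an initial segment in distance. This segment lies between $\mathcal V(\alpha-\delta)$ and $\mathcal V(\alpha+\delta)$, so it equals $\mathcal V(s)$ for some $s$ with $|s-\alpha|\le\delta$. A reversal implies $\chi(s)\ne\chi(\alpha)$, and then $\alpha$ is within $\delta$ of a jump. Since $\alpha$ is independent of $(\chi,\delta)$,
$$R(j,k)\le\frac{2(2r+1)\,\mathbf E\delta}{\alpha_0}\le\frac{8(2r+1)}{\alpha_0\sqrt j}.$$
Theorem 3.1 completes the proof. $\Box$

## 6 Discussion

The moment formula requires only that new classes seldom reverse decisions among old ones. Theorem 5.1 shows that logistic regression has this property for large $k$, even when the model is misspecified and each class has a single training example. Conversely, a gain in accuracy from adding classes forces reversals, since $p_k-p_j\le R(j,k)$. This agrees with the suggestion in [2] that representation learning can cause extrapolation to underestimate accuracy.

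Several questions remain. The constant 170 is not optimized, and our $C_\lambda$ grows very quickly as $\lambda\to0$. The bounds therefore give rates rather than usable error bars for small experiments. We have proved that the order in Theorem 3.1 is optimal, but not that the rates in Section 5 are. Corollary 4.1 controls bias only. Finally, reversals can be measured by retraining on subsets of the observed classes, but bounding them beyond the observed range takes an argument about the specific algorithm. We have not given one for support vector machines or for networks with trained hidden layers.
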